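\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath, amsfonts}
\usepackage{amssymb}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\ua}{\underline{\alpha}}
\newcommand{\oa}{\overline{\alpha}}
\newcommand{\ub}{\underline{\beta}}

\begin{document}
\begin{frontmatter}

\title{A Short Convergence Proof for DREM with Annihilators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dynamic regressor extension and mixing (DREM) with annihilators, due to Glushchenko and Lastochkin, estimates the parameters of a perturbed linear regression when at least half of the regressor elements are known to be independent of the perturbation. This note gives a short, self-contained proof of its convergence theorem, in which the residual perturbation is never expanded. Under the original excitation, identifiability and gain conditions, the steady-state error is bounded by a constant times the long-run correlation, over a sliding window, between the independent elements and the perturbation. The bound vanishes as the window grows if this correlation does and the excitation and identifiability constants are common to all windows. It is also shown that the gain condition can be replaced by boundedness of one scalar state of the estimator.
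\end{abstract}

\end{frontmatter}

\section{Introduction}
Many adaptive observers and controllers (see, {\it e.g.}, \cite{kreis}) rely on \emph{online} estimation of a constant vector $\theta\in\mathbb{R}^n$ from the regression
\begin{equation}\label{lre}
z(t)=\varphi^{\top}(t)\theta+w(t),\quad t\ge t_0,
\end{equation}
in which $z(t)\in\mathbb{R}$ and $\varphi(t)\in\mathbb{R}^n$ are measured and the perturbation $w(t)\in\mathbb{R}$ is not. The dynamic regressor extension and mixing (DREM) procedure of \cite{drem} first turns \eqref{lre} into a square linear system and then decouples this system with the adjugate matrix. If $w$ is correlated with $\varphi$, the resulting estimates are in general biased.

In \cite{gl23}, the decoupled equations are divided by their scalar regressor with the help of a differential equation that tracks its reciprocal, and the perturbation is then averaged out. Dynamic inversion of this kind goes back at least to \cite{getz}. In \cite{zheng}, the bias of an offline least-squares estimate is computed from known linear constraints on the parameters and then subtracted. In \cite{gilson}, this bias-eliminated least-squares (BELS) method is related to instrumental variables. In \cite{gl24}, BELS and DREM are combined into an online law, and the main result (Theorem 2 there) states that a long sliding window makes its steady-state error arbitrarily small. In \cite{gl24obs}, this law is applied to state reconstruction. In \cite{gl26}, gradient-type variants are proposed for stationary regressors.

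The analysis in \cite{gl24} follows the perturbation through every stage of the estimator: it is mixed, split, partly solved for, substituted back, filtered and mixed again (equations (12) and (16)--(19) there). The final residual contains three nested adjugates. The proof itself is placed in a supplement, which, according to \cite{gl24obs}, bounds the last scalar regressor away from zero. That supplement was not available to the present author, so the comparisons below refer to this description and to the text and appendix of \cite{gl24}.

In this note the same theorem is proved for the same estimator from three observations: \emph{i}) the whole annihilation is one matrix that sends the correlated directions to zero, \emph{ii}) the filter that follows is an average, so it asymptotically preserves both a norm bound and a matrix inequality, and \emph{iii}) the last mixing cancels against the division. No formula for the final residual is needed, and neither is a separate lower estimate of a determinant or a Lyapunov function. The independence condition is read as a long-run one, and the excitation and identifiability constants are taken to be common to all windows (see Remark 1).

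Some ingredients are borrowed. The matrix in \emph{i}) appears in equation (14) of \cite{gl26}, and it is a scaled form of the projection behind BELS. Preservation of excitation by a first-order filter is well known (\cite{aran}). The error equation for the reciprocal is that of \cite{gl23}.

\section{Problem Statement}
Let $\tilde\theta=\hat\theta-\theta$, where $\hat\theta$ is produced by the law of \cite{gl24} with a window of width $T>0$. It is required to prove that
\begin{equation}\label{goal}
\limsup_{t\to\infty}\|\tilde\theta(t)\|\le\varepsilon(T),\quad \lim_{T\to\infty}\varepsilon(T)=0.
\end{equation}
Norms are Euclidean or spectral, and inequalities between symmetric matrices are those of quadratic forms.

\section{Main result}
The estimator is recalled first. Let $z_f,\varphi_f,w_f$ be the outputs of the filter $\frac{\alpha}{s+\alpha}$, $\alpha>0$, with zero initial state and inputs $z,\varphi,w$. Put
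\begin{displaymath}
\phi=\begin{bmatrix}\varphi\\ \varphi_f\end{bmatrix},\quad
\mathcal{D}=\begin{bmatrix}I_n\\ -I_n\end{bmatrix},\quad
\Theta=\mathcal{D}\theta,\quad f=w-w_f,
\end{displaymath}
so that $z-z_f=\phi^{\top}\Theta+f$. With the window average
\begin{displaymath}
\langle x\rangle(t)=\frac1T\int_{\max\{t_0,\,t-T\}}^{t}x(\tau)\,d\tau,
\end{displaymath}
the signals $Y=\langle\phi(z-z_f)\rangle$, $\Phi=\langle\phi\phi^{\top}\rangle$ and $W=\langle\phi f\rangle$ satisfy
\begin{equation}\label{ext}
Y=\Phi\Theta+W.
\end{equation}

Let $2\le 2m\le n$. Known matrices $\mathcal{L}_1\in\mathbb{R}^{2n\times 2m}$ and $\mathcal{L}_2\in\mathbb{R}^{2n\times(2n-2m)}$ with orthonormal columns and
\begin{equation}\label{split}
\mathcal{L}_1\mathcal{L}_1^{\top}+\mathcal{L}_2\mathcal{L}_2^{\top}=I_{2n}
\end{equation}
split the regressor. The part $\mathcal{L}_2^{\top}\phi$ is the one assumed to be independent of $f$, and its long-run correlation with $f$ is denoted by
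\begin{equation}\label{mu}
\mu(T)=\limsup_{t\to\infty}\|\mathcal{L}_2^{\top}W(t)\|.
\end{equation}
The annihilator $\mathcal{H}\in\mathbb{R}^{2n\times2m}$ has full column rank and satisfies $\mathcal{H}^{\top}\mathcal{D}=0$, so $\mathcal{H}^{\top}\Theta=0$. The estimator computes
\begin{equation}\label{ann}
\begin{gathered}
G=\mathcal{H}^{\top}\adj\{\Phi\},\quad \mathcal{M}=\det\{G\mathcal{L}_1\},\\
\lambda=\mathcal{M}Y-\mathcal{L}_1\adj\{G\mathcal{L}_1\}GY,\quad \Omega=\mathcal{M}\Phi,
\end{gathered}
\end{equation}
and filters the last two signals, with $k>0$ and zero initial state:
\begin{equation}\label{filt}
\dot\lambda_f=-k\lambda_f+k\lambda,\quad \dot\Omega_f=-k\Omega_f+k\Omega.
\end{equation}
With $\omega=\det\{\Omega_f\}$, $\mathcal{L}_0=\begin{bmatrix}I_n&0_{n\times n}\end{bmatrix}$ and $\gamma>0$, the estimation law is
\begin{equation}\label{law}
\begin{gathered}
\hat\theta=\hat\kappa\,\mathcal{L}_0\adj\{\Omega_f\}\lambda_f,\\
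\dot{\hat\kappa}=-\gamma\omega(\omega\hat\kappa-1)-\dot\omega\hat\kappa^2,\quad\hat\kappa(t_0)=\hat\kappa_0,
\end{gathered}
\end{equation}
where $\dot\omega$ is computed by Jacobi's formula. This is the law (20) of \cite{gl24}.

\begin{thm}\label{main}
Let $\varphi$ and $w$ be bounded. Consider the following conditions, in which $T_f\ge t_0$ may depend on $T$:
\begin{enumerate}
\item[\textbf{C1)}] $0<\ua I_{2n}\le\Phi(t)\le\oa I_{2n}$ for all $t\ge T_f$,
\item[\textbf{C2)}] $\mu(T)\to0$ as $T\to\infty$,
\item[\textbf{C3)}] $|\mathcal{M}(t)|\ge\ub>0$ for all $t\ge T_f$,
\item[\textbf{C4)}] $\hat\kappa$ is defined on $[t_0,\infty)$ and, for some $\eta>0$,
\begin{displaymath}
\gamma\omega^3+\omega\dot\omega\hat\kappa+\dot\omega\ge\eta\omega>0\quad\forall t\ge T_f.
\end{displaymath}
\end{enumerate}
For every $T$ at which \textbf{C1}, \textbf{C3} and \textbf{C4} hold, the law \eqref{law} satisfies
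\begin{equation}\label{bound}
\limsup_{t\to\infty}\|\tilde\theta(t)\|\le\varepsilon(T):=\frac{c\,\mu(T)}{\ua\,\ub},
\end{equation}
where $c$ depends only on $\oa$, $\mathcal{H}$ and $\mathcal{L}_1$. Hence, if \textbf{C2} also holds, then \eqref{goal} holds along any unbounded set of such $T$ with common $\ua,\oa,\ub$. The values of $\gamma$ and $\eta$ may depend on $T$.
\end{thm}

\emph{The proof is given in Appendix A.}

Theorem \ref{main} contains Theorem 2 of \cite{gl24}, read as in Remark 1 below. The upper bound on $|\mathcal{M}|$ and the restriction $T_f\le T$ imposed there are not needed. Boundedness of $\varphi$ and $w$ serves only to make the signals well defined.

Theorem 1 of \cite{gl24} concerns the case $m=0$, in which $\lambda_f$ and $\Omega_f$ in \eqref{law} are replaced by $Y$ and $\Phi$. Then \eqref{two} below holds with $c=\ub=1$ directly by \textbf{C1} and \eqref{ext}, so the last step of Appendix A proves that theorem too.

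\textbf{Remark 1.} \emph{In \cite{gl24}, independence is printed as $\lim_{T\to\infty}W_i(t)=0$ for each fixed $t$. This cannot be meant literally. The integral in $W(t)$ does not depend on $T$ once $T>t-t_0$, so this limit is zero for all signals. The pair $(\theta+a,\,w-\varphi^{\top}a)$, which generates the same measurements, would then satisfy the hypotheses whenever $(\theta,w)$ does, whereas \eqref{goal} cannot hold for both if $a\ne0$. Condition \textbf{C2} takes the limit in $t$ first. This is how $\varepsilon(T)$ is defined in the appendix of \cite{gl24}, where $\ua$ is also treated as independent of $T$. Moreover, \textbf{C2} holds if $\mathcal{L}_2^{\top}\phi$ and $f$ are independent in the uniform sense later adopted in Definition 3 of \cite{gl26}.}

Condition \textbf{C4} is used only to obtain $\omega\hat\kappa\to1$. The next statement, which is not needed for Theorem \ref{main}, identifies exactly when this convergence takes place.

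\begin{prop}\label{gain}
Let $\varphi$ and $w$ be bounded, let \textbf{C1} and \textbf{C3} hold for some $T$, and let $\hat\kappa$ be defined on $[t_0,\infty)$. Then, for any $\gamma>0$, $\omega\hat\kappa\to1$ if and only if $\hat\kappa$ is bounded. In that case \eqref{bound} holds without \textbf{C4}.
\end{prop}

\emph{The proof is given in Appendix B.}

\section{Example}
Conditions \textbf{C1}--\textbf{C3} can be checked by hand for the test system of \cite{gl24}, taken here with constant parameters $\theta_1<0$, $\theta_2\ne0$:
\begin{displaymath}
\begin{gathered}
\dot x=\theta_1x+\theta_2u+\delta,\quad y=x+v,\\
u=10\sin(0.2\pi t),\quad\delta=5\sin(0.6\pi t+\tfrac{\pi}{4}),\\
v=0.7+\sin(24\pi t+\tfrac{\pi}{8}).
\end{gathered}
\end{displaymath}
Here $z=\frac{s}{s+\alpha_0}[y]$ and $\varphi=\frac{1}{s+\alpha_0}[(y,u)^{\top}]$ with $\alpha_0>0$, $\mathcal{H}^{\top}=\begin{bmatrix}I_2&I_2\end{bmatrix}$, and $\mathcal{L}_2$ selects $\phi_2$ and $\phi_4$.

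Up to decaying terms, all signals have period $10$. The elements $\phi_2,\phi_4$ contain only the frequency $\nu=0.2\pi$, which is absent from $f$. If $\Phi_\infty$ is the steady-state mean of $\phi\phi^{\top}$, then $\mu(T)$ and $\limsup_{t\to\infty}\|\Phi(t)-\Phi_\infty\|$ are therefore $O(1/T)$. Both are zero when $T$ is a multiple of $10$.

Suppose that $a^{\top}\phi$ vanishes in steady state for some $a\in\mathbb{R}^4$. Since $\alpha/(s+\alpha)$ is not real at nonzero frequencies, the frequency $0.6\pi$ gives $a_1=a_3=0$, and then $\nu$ gives $a_2=a_4=0$. Thus $\Phi_\infty>0$.

Next, let $\mathcal{H}^{\top}\Phi_\infty^{-1}\mathcal{L}_1b=0$. Then $\Phi_\infty^{-1}\mathcal{L}_1b=\mathcal{D}a$ for some $a\in\mathbb{R}^2$, so $\mathcal{L}_2^{\top}\Phi_\infty\mathcal{D}a=0$. As $\phi_2,\phi_4$ span the sinusoids of frequency $\nu$, the signal $a^{\top}(\varphi-\varphi_f)$ has no component at $\nu$. This means that $a_1\theta_2/(j\nu-\theta_1)+a_2=0$, which forces $a=0$ and $b=0$. Thus $\mathcal{M}\ne0$ at $\Phi=\Phi_\infty$.

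By continuity, \textbf{C1} and \textbf{C3} hold with common constants for all large $T$. So, provided that \textbf{C4} holds or $\hat\kappa$ is bounded, the steady-state error is $O(1/T)$, and it is zero when $T$ is a multiple of $10$.

\section{Conclusion}
The convergence theorem for DREM with annihilators has been reduced to one matrix identity, one averaging argument and one scalar linear equation. Under \textbf{C1}, \textbf{C3} and either \textbf{C4} or boundedness of $\hat\kappa$, the steady-state error is at most a constant times $\mu(T)$. A rule for choosing $\gamma$ and $\hat\kappa_0$ in advance so that $\hat\kappa$ stays bounded is left for further work.

\begin{thebibliography}{99}

\bibitem[Aranovskiy et~al.(2016)]{drem}
Aranovskiy, S., Bobtsov, A., Ortega, R., and Pyrkin, A. (2016). Parameters estimation via dynamic regressor extension and mixing. In \emph{Proc. American Control Conf.}, 6971--6976.

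\bibitem[Aranovskiy et~al.(2023)]{aran}
Aranovskiy, S., Ushirobira, R., Korotina, M., and Vedyakov, A. (2023). On preserving-excitation properties of Kreisselmeier's regressor extension scheme. \emph{IEEE Trans. Autom. Control}, 68(2), 1296--1302.

\bibitem[Getz and Marsden(1997)]{getz}
Getz, N.H. and Marsden, J.E. (1997). Dynamical methods for polar decomposition and inversion of matrices. \emph{Linear Algebra Appl.}, 258, 311--343.

\bibitem[Gilson and Van~den Hof(2001)]{gilson}
Gilson, M. and Van den Hof, P. (2001). On the relation between a bias-eliminated least-squares (BELS) and an IV estimator in closed-loop identification. \emph{Automatica}, 37(10), 1593--1600.

\bibitem[Glushchenko and Lastochkin(2023)]{gl23}
Glushchenko, A. and Lastochkin, K. (2023). Exact asymptotic estimation of unknown parameters of perturbed LRE with application to state observation. arXiv:2310.14073.

\bibitem[Glushchenko and Lastochkin(2024a)]{gl24}
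Glushchenko, A. and Lastochkin, K. (2024a). Unbiased parameter estimation via DREM with annihilators. arXiv:2403.11076.

\bibitem[Glushchenko and Lastochkin(2024b)]{gl24obs}
Glushchenko, A. and Lastochkin, K. (2024b). Adaptive reconstruction of nonlinear systems states via DREM with perturbation annihilation. arXiv:2403.13664.

\bibitem[Glushchenko and Lastochkin(2026)]{gl26}
Glushchenko, A. and Lastochkin, K. (2026). Estimation of unknown parameters in presence of perturbations and noises with application to GPEBO design. arXiv:2604.21384.

\bibitem[Kreisselmeier(1977)]{kreis}
Kreisselmeier, G. (1977). Adaptive observers with exponential rate of convergence. \emph{IEEE Trans. Autom. Control}, 22(1), 2--8.

\bibitem[Zheng and Feng(1995)]{zheng}
Zheng, W.X. and Feng, C.B. (1995). A bias-correction method for indirect identification of closed-loop systems. \emph{Automatica}, 31(7), 1019--1024.

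\end{thebibliography}

\appendix
\section{Proof of Theorem \ref{main}}
Fix $T$. It suffices to prove \eqref{bound}.

\emph{Annihilation.} By \eqref{ann}, $\lambda=QY$ with
\begin{displaymath}
Q=\mathcal{M}I_{2n}-\mathcal{L}_1\adj\{G\mathcal{L}_1\}G.
\end{displaymath}
The identity $\adj\{A\}A=\det\{A\}I$ gives $Q\mathcal{L}_1=0$ and $G\Phi\Theta=\det\{\Phi\}\mathcal{H}^{\top}\Theta=0$. So, by \eqref{ext} and \eqref{split},
\begin{equation}\label{one}
\lambda-\Omega\Theta=QW=Q\mathcal{L}_2\mathcal{L}_2^{\top}W.
\end{equation}
Since $Q$ is polynomial in $\Phi$, its norm has a finite maximum $c$ on the ball $\|\Phi\|\le\oa$.

\emph{Averaging.} By \textbf{C3}, the continuous function $\mathcal{M}$ has a constant sign $\sigma$ on $[T_f,\infty)$. There, by \textbf{C1}, $\sigma\Omega=|\mathcal{M}|\Phi\ge\ua\,\ub I_{2n}$. For $t\ge t_1\ge T_f$, the filter \eqref{filt} maps an input $x$ to
\begin{displaymath}
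e^{-k(t-t_1)}x_f(t_1)+\int_{t_1}^{t}ke^{-k(t-\tau)}x(\tau)\,d\tau,
\end{displaymath}
where the weight is positive and its integral tends to one. For $x=\sigma\Omega$, this shows that the symmetric matrix $\sigma\Omega_f$ is at least $(\ua\,\ub-o(1))I_{2n}$. For $x=\lambda-\Omega\Theta$, the output is $r=\lambda_f-\Omega_f\Theta$, and \eqref{one} bounds the input. Letting $t\to\infty$ and then $t_1\to\infty$, we get
\begin{equation}\label{two}
\limsup_{t\to\infty}\|\Omega_f^{-1}\|\le\frac{1}{\ua\,\ub},\quad
\limsup_{t\to\infty}\|r\|\le c\,\mu(T).
\end{equation}

\emph{Division.} By \textbf{C4}, $\omega>0$ on $[T_f,\infty)$, and by \eqref{law} the difference $\tilde\kappa=\hat\kappa-1/\omega$ satisfies
\begin{displaymath}
\dot{\tilde\kappa}=-\left(\gamma\omega^2+\dot\omega\hat\kappa+\dot\omega/\omega\right)\tilde\kappa.
\end{displaymath}
Condition \textbf{C4} says that the bracket is at least $\eta$, so $\tilde\kappa\to0$. As $\Phi$ is bounded, so are $\Omega$, $\Omega_f$ and $\omega$. Hence $\omega\hat\kappa=1+\omega\tilde\kappa\to1$. Finally, $\adj\{\Omega_f\}=\omega\Omega_f^{-1}$ and $\mathcal{L}_0\Theta=\theta$ turn \eqref{law} into
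\begin{equation}\label{three}
\hat\theta=\omega\hat\kappa\left(\theta+\mathcal{L}_0\Omega_f^{-1}r\right).
\end{equation}
Since $\|\mathcal{L}_0\|=1$, \eqref{bound} follows from \eqref{two} and \eqref{three}.\hfill$\square$

\section{Proof of Proposition \ref{gain}}
The first two steps of Appendix A do not use \textbf{C4}. As $2n$ is even, $\omega=\det\{\sigma\Omega_f\}$, so for large $t$ the function $\omega$ lies between two positive constants. Therefore $\omega\hat\kappa\to1$ implies that $\hat\kappa$ is bounded.

For the converse we use a variant of the classical linearization of a Riccati equation. By \eqref{law}, $\xi=1-\omega\hat\kappa$ satisfies
\begin{displaymath}
\dot\xi=-\left(\gamma\omega^2+\dot\omega\hat\kappa\right)\xi,\quad\xi(t_0)=1,
\end{displaymath}
so $\xi>0$ for all $t$. Since $\dot{\hat\kappa}=\gamma\omega\xi-\dot\omega\hat\kappa^2$, the terms with $\dot\omega$ cancel in
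\begin{displaymath}
\frac{d}{dt}\,\frac{\hat\kappa}{\xi}=\frac{\gamma\omega\xi+\gamma\omega^2\hat\kappa}{\xi}=\frac{\gamma\omega}{\xi}.
\end{displaymath}
If $\hat\kappa$ is bounded, then so is $\xi$, and the right-hand side eventually exceeds a positive constant. Thus $\hat\kappa/\xi\to\infty$, which for bounded $\hat\kappa$ forces $\xi\to0$. The bound \eqref{bound} again follows from \eqref{two} and \eqref{three}.\hfill$\square$

\end{document}
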